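# Matrix Compression One Row at a Time: The Exact Price of Not Knowing the Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Large matrices are often close to low rank, and quantized low-rank factorizations turn this structure into short descriptions. However, a factorization is computed from the whole matrix, whereas rows are often encoded by devices that never see another row. We determine how many bits such *oblivious* compression of a tall matrix requires. For Gaussian rows whose covariance has eigenvalues $\lambda_i$ and unknown eigenvectors, the optimal rate and squared error per row are

$$R(s)=\tfrac12\sum_i\log(1+s\lambda_i),\qquad D(s)=\sum_i\frac{\lambda_i}{1+s\lambda_i},\qquad s>0,$$

up to factors that tend to one for large effective rank. Our main result is the lower bound, which is non-asymptotic and holds for every encoder, spectrum and dimension. We match it within any fixed factor $1+\varepsilon$ by a polynomial-time algorithm that also applies to arbitrary matrices with bounded rows. As a consequence, we obtain the minimax bit-budget, including its leading constant, for approximately rank-$k$ matrices and for least squares with a quantized response. Not knowing the subspace is free when the rank is exactly $k$. It costs about $0.72\,k/\delta$ bits per row when the error must be within a factor $1+\delta$ of a small residual.

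## 1 Introduction

Embedding tables, feature matrices and sensor logs have many rows, and these rows tend to lie near a subspace of low dimension. Saha, Srivastava and Pilanci [1] exploit this with LPLR, which stores $\mathbf A\in\mathbb R^{n\times d}$ as a product of two quantized factors. Their left factor is a quantized Gaussian sketch, so each of its rows depends on a single row of $\mathbf A$. Their right factor solves a least squares problem involving all of $\mathbf A$. They draw attention to two further problems: least squares from a quantized sketch of the response, and compression of rows that arrive over time.

Both lead to the following question. *How many bits are needed to describe a vector lying near a subspace that the encoder does not know?* An encoder that knows the principal directions spends its bits on the strong directions and ignores the weak ones, as reverse water-filling prescribes. An encoder that sees one row cannot tell them apart. It can nevertheless use arbitrary nonlinear maps and hashing, and leave it to the decoder to discover the subspace from all the messages.

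We show that no such method can favor the strong directions. Up to a small error, every oblivious encoder gives each weak direction at least the signal-to-noise ratio (SNR) that it gives any stronger one. The best possible allocation is therefore a common SNR $s$, which yields the curve $(R(s),D(s))$. We then attain this curve by sketching, quantizing and hashing each row.

### 1.1 Related Works

**Low-rank and low-precision compression.** Later work on quantized factorizations includes [2, 3] and the lower bounds of [4]. These methods see the whole matrix. Ordentlich and Polyanskiy [5] use water-filling as the benchmark for quantized matrix products. Sketched least squares is analyzed sharply without quantization in [6], and regression from one-bit data is studied in [7]. Low-rank recovery from separate real-valued sketches of the columns is studied in [8, 9], where the cost is counted in measurements.

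**Randomized quantization.** Rotation-based quantizers [10, 11] are oblivious, but they decode each vector separately and so need order $d$ bits for constant relative error. Kipnis and Reeves [12] show that a random spherical code acts like additive Gaussian noise. That result concerns a particular code, whereas our lower bound covers all codes.

**Coding with side information.** If the decoder knows the covariance and computation is unlimited, the curve $(R,D)$ is what classical quantization and binning [13, 14] gives with white Gaussian noise. To our knowledge, its optimality was not known. The usual single-letter converses do not apply, since the side information is one rotation that couples all coordinates. The same curve occurs as an achievability bound in [15], for the opposite problem of an informed encoder and an uninformed decoder. Our low-rank formula (2) has the form of Oohama's formula for the Gaussian CEO problem [16], although the models differ.

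**Borrowed techniques.** Our quantizer is a nested lattice code [17]. Storing residues and resolving them by prediction is the idea behind modulo quantization [18, 19, 20]. The integral in our rate bound reflects the I-MMSE identity [21], and the first half of Lemma B.1 is related to the single-crossing property of the MMSE [22]. The decoder uses a core-set argument in the style of [23] and Lepski's selection rule [24].

## 2 Proposed Algorithm

An **oblivious code** maps each row $a_i$ to a message that depends only on $a_i$, on $i$, and on randomness shared with the decoder. Message lengths may depend on $i$ and on this randomness. The decoder sees all messages and returns $\widehat{\mathbf A}$. The **rate** is the expected total length divided by $n$, and the **distortion** is $\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_{\rm F}^2/n$. Logarithms are natural, and lengths are in nats unless stated otherwise.

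Fix a target SNR $\bar s\ge2$ and a sufficiently small $\varepsilon$ with $1/\varepsilon$ an integer. Put

$$L=\lceil2\log(\bar s/\varepsilon)\rceil,\qquad \ell=L/\varepsilon^2,\qquad m=L/\varepsilon^3,\qquad \tau=\sqrt m/\varepsilon^3 .$$

### 2.1 Hashed dithered quantizer

Let $\mathcal B\subset\mathbb R^m$ be the ball of radius $\tau$. Choose primes

$$p\in[\tfrac12,1]\cdot e^{-2L}\operatorname{vol}\mathcal B,\qquad p'\in[1,2]\cdot e^{(1+4\varepsilon)\ell}.$$

One use of the quantizer has a parameter $h>0$. It draws a standard Gaussian matrix $\mathbf S\in\mathbb R^{m\times d}$ and uniform $\theta\in[0,1)^m$, $\alpha\in\mathbb Z_p^m$, $\beta\in\mathbb Z_p$, $\alpha'\in\mathbb Z_{p'}^m$, all independently. A *codeword* is a point $z\in\mathbb Z^m$ with $\langle\alpha,z\rangle\equiv\beta \pmod p$. Its *label* is $\langle\alpha',z\rangle \bmod p'$. Let $c=\tau\sqrt h/m$.

- **Encoding $a$.** Compute $u=c\mathbf Sa+\theta$. Send the label of a uniformly chosen codeword within distance $\tau$ of $u$, or $0$ if there is none.
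- **Decoding with a guess $\hat a$.** Compute $\hat u=c\mathbf S\hat a+\theta$. Look for codewords with the received label within distance $(1+\varepsilon+3\varepsilon^2)\tau$ of $\hat u$. If there is exactly one, say $z\neq\hat u$, return
$$\tilde a=\hat a+\frac{\mathbf S^\top(z-\hat u)}{\sqrt h\,\|z-\hat u\|}.$$
Otherwise return $\hat a$.

If $\|a-\hat a\|^2\le2\ell/h$, then $\tilde a$ is close to $a+\mathcal N(0,\mathbf I/h)$ (Lemma D.1). The encoder never needs to know the guess.

### 2.2 Proposed algorithm: sketch and hash

The decoder averages its observations of a row and denoises the average to form its next guess. As the guesses improve, each message of the same length carries a larger SNR. The risk of a linear denoiser $\mathbf H$ at SNR $s$ is

$$\mathcal L_s(a,\mathbf H)=\mathbb E\|a-\mathbf H(a+\zeta/\sqrt s)\|^2=\|a-\mathbf Ha\|^2+\|\mathbf H\|_{\rm F}^2/s,\qquad \zeta\sim\mathcal N(0,\mathbf I_d).$$

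By convention, $\mathcal L_0(a,\mathbf 0)=\|a\|^2$. The algorithm is given a scalar function $V(s)$ that bounds the attainable risk. It learns the denoisers from a few *pilot* rows.

> **Algorithm 1: Oblivious sketch and hash**
>
> **Schedule.** Let $W(s)=(1+C_1\varepsilon)V(s)+\frac{2\ell}{\varepsilon(1+s)}$, where $C_1$ is a large absolute constant. Set $s_0=0$, $h_j=2\ell/W(s_j)$ and $s_{j+1}=s_j+h_j$. Let $J$ be the first index with $s_J\ge\bar s$.
>
> **Encoders.**
> 1. Each row sends $J$ independent quantizer messages, with parameters $h_0,\dots,h_{J-1}$.
> 2. The shared randomness selects $n_0=\lceil\bar sL/\varepsilon^4\rceil$ independent uniform pilot indices. Each pilot also sends its row, rounded toward zero on the grid of step $(d(1+\bar s))^{-1/2}$.
>
> **Decoder.**
>
> 3. Draw $\nu$ uniformly from $\{1,\dots,n_0\}$. Put $\sigma_g=(1+\varepsilon)^g-1$ and $\mathbf H^{(0)}=\mathbf 0$. For $0<\sigma_g\le s_J$, let $\mathbf H^{(g)}$ minimize, over $\|\mathbf H\|_2\le1$, the largest risk $\mathcal L_{\sigma_g}$ among the first $\nu$ rounded pilots.
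> 4. For each row, start from $\hat a_0=0$. Decode message $j-1$ with guess $\hat a_{j-1}$ to get $\tilde a_{j-1}$, and set $\hat a_j=\mathbf H^{(g)}\big(s_j^{-1}\sum_{i<j}h_i\tilde a_i\big)$, where $g$ is largest with $\sigma_g\le s_j$.
> 5. Take the largest $j\le J$ such that $\|\hat a_j-\hat a_i\|\le2\sqrt{W(s_i)}$ for all $i<j$. Return the projection of $\hat a_j$ onto the unit ball.

## 3 Approximation Error Analysis

Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d\ge0)$ be nonzero, and let $R,D$ be as in the abstract. The effective rank at SNR $s$ is

$$k_{\rm eff}(s)=\sum_i\Big(\frac{s\lambda_i}{1+s\lambda_i}\Big)^2 .$$

In the **Gaussian model**, $\mathbf U$ is a uniformly random orthogonal matrix, and given $\mathbf U$ the rows are independent $\mathcal N(0,\mathbf U\boldsymbol\Lambda\mathbf U^\top)$.

**Theorem 3.1 (Lower bound).** *In the Gaussian model, for all $n,d,\boldsymbol\Lambda$ and $s>0$, every oblivious code with distortion at most $D(s)$ has rate*

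$$b\ \ge\ \big(1-12\,k_{\rm eff}(s)^{-1/4}\big)\,R(s).\tag{1}$$

*This holds even if the encoders know $\boldsymbol\Lambda$ and the decoder knows $\mathbf U$.*

The upper bound needs no probabilistic model.

**Assumption 3.2 (Risk profile).** The function $V:[0,2\bar s]\to(0,1]$ is nonincreasing, and $(1+s)V(s)$ is nondecreasing. All rows satisfy $\|a_i\|^2\le V(0)$. For each $s\in(0,2\bar s]$ there is a matrix $\mathbf H$, unknown to the algorithm, with $\|\mathbf H\|_2\le1$ and $\max_i\mathcal L_s(a_i,\mathbf H)\le V(s)$.

Every matrix with row norms at most one has a profile, for instance $V\equiv1$. Low-rank structure makes smaller profiles available.

**Theorem 3.3 (Upper bound).** *Under Assumption 3.2, Algorithm 1 has distortion at most*

$$(1+C\varepsilon)V(\bar s)+\frac{CL}{\varepsilon^3\bar s}$$

*and rate at most*

$$\frac{1+C\varepsilon}{2}\int_0^{\bar s}V(s)\,ds+\frac{CL^2}{\varepsilon^3}+\frac{Cd\,\bar sL^2}{\varepsilon^4n},$$

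*where $C$ is absolute. For fixed $\varepsilon$, its running time is polynomial in $n$, $d$ and $\bar s$.*

Since $R(s)=\frac12\int_0^sD$, the two theorems match.

**Corollary 3.4 (The optimal curve).** *Put $L_0=\log(2+s\operatorname{tr}\boldsymbol\Lambda)$. Suppose that*

$$k_{\rm eff}(s)\ge C_\varepsilon L_0^2\qquad\text{and}\qquad n\ge C_\varepsilon\,dL_0^3\operatorname{tr}\boldsymbol\Lambda/D(s).$$

*Then, in the Gaussian model, Algorithm 1 attains rate $(1+C\varepsilon)R(s)$ and distortion $(1+C\varepsilon)D(s)$ without knowing $\mathbf U$.*

**Corollary 3.5 (Approximately low-rank matrices and least squares).** *Fix $0\le r<1$ and $0<\Delta<1-r^2$. Let $k\to\infty$, $d/k\to\infty$ and $n/(d\log^2k)\to\infty$. Consider all matrices whose rows have norm at most $1$ and lie within distance $r$ of a common $k$-dimensional subspace. The least rate at which an oblivious code has distortion at most $r^2+\Delta$ on every such matrix is*

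$$(1+o(1))\,\frac k2\left[\log\frac{1-r^2}{\Delta}+r^2\Big(\frac1\Delta-\frac1{1-r^2}\Big)\right].\tag{2}$$

*The same expression is the least message length for least squares with a quantized response. Here the encoder holds $y\in\mathbb R^d$ with $\|y\|\le1$. The decoder holds a rank-$k$ matrix $\boldsymbol\Phi$ with $\min_x\|\boldsymbol\Phi x-y\|\le r$, and must return $x$ with $\mathbb E\|\boldsymbol\Phi x-y\|^2\le r^2+\Delta$.*

### 3.1 Analysis outline

The difficulty in Theorem 3.1 is that the source is not rotation invariant, so directions of different variance cannot be exchanged. We restore the symmetry by conditioning. To study direction $j$, split each stronger coordinate into a part of variance $\lambda_j$ and an independent excess, and reveal the excess to the decoder. What remains is isotropic on the first $j$ coordinates. The encoder is unaffected by a change of basis that fixes the revealed vector. Hence direction $j$ is exactly as well described as any direction in that space orthogonal to this vector.

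This defines an effective SNR $s_j$ for each direction. Lemma B.1 converts an estimator of the strong directions into an estimator of direction $j$, which gives $s_j\ge(1-o(1))s_i$ for $i<j$. The delicate point is that the error must not depend on $\lambda_j/\lambda_i$, because a large number of very weak directions can account for most of the rate. A convexity argument then shows that, among nondecreasing sequences $(s_j)$, a constant one is best. The details are in Appendices B and C.

For Theorem 3.3, a step of size $h$ costs about $\frac12hV(s)$ nats, and summing over the steps gives the integral. Appendices D and E control the accumulated bias and the error of the learned denoisers.

### 3.2 Comparison with baselines

Table 1 takes $\Delta=\delta r^2$ in Corollary 3.5 and writes $b_0=\frac k2\log_2\frac{1-r^2}{\delta r^2}$.

**Table 1.** Leading-order bits per row for distortion $(1+\delta)r^2$, when $k\ll d\ll n$.

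| Method | Oblivious | Bits per row |
|---|---|---|
| Encode and decode each row separately | yes | order $d$ |
| LPLR [1] | left factor only | $k/\delta$ times a logarithm of dimensions and condition numbers |
| Encoder knows the subspace | no | $b_0$ |
| **Algorithm 1 (optimal)** | yes | $b_0+\frac{k}{2\log 2}\big(\frac1\delta-\frac{r^2}{1-r^2}\big)$ |

The factor $k/\delta$ in the sketch size of LPLR is thus unavoidable for oblivious encoders, including nonlinear ones. However, this oversampling needs only about $1/(2\log2)\approx0.72$ bits per sketch column, and its cost adds to the cost of precision instead of multiplying it.

## 4 Numerical Examples

The following values are computed from the formulas above.

**Flat spectrum.** With $k$ equal nonzero eigenvalues, $R=\frac k2\log(\operatorname{tr}\boldsymbol\Lambda/D)$. This is Shannon's function for an informed encoder, so obliviousness is asymptotically free at every fixed relative distortion.

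**Power law.** Let $\lambda_i=i^{-2}$ and $1\ll\sqrt s\ll d$. Then $R\sim\frac\pi2\sqrt s$ and $D\sim\frac{\pi}{2\sqrt s}$, so $RD\to\pi^2/4$. Water-filling gives $RD\to2$. The price is a factor $\pi^2/8$, or about 23% more bits.

**Diffuse residual.** For $r^2=0.1$ and $\delta=1$, the optimum is $2.23k$ bits per row, against $1.58k$ for an informed encoder. For $\delta=0.1$ it is $10.38k$, against $3.25k$.

## 5 Conclusions

We have characterized row-by-row compression of tall matrices of large effective rank. An informed encoder can equalize the error across the strong directions and skip the rest. An oblivious encoder can do no better than equalize the SNR across all directions. Sketching, dithered quantization and hashing attain this limit, with the subspace learned only by the decoder.

## A Notations and preliminaries

We write $\operatorname{mmse}(w\mid Y)=\mathbb E\|w-\mathbb E[w\mid Y]\|^2$, and $I$ for mutual information. The letter $C$ denotes an absolute constant that may change from line to line. We use the following standard facts.

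- **(F1)** If $w\sim\mathcal N(0,\lambda)$, then $I(w;Y)\ge\frac12\log(\lambda/\operatorname{mmse}(w\mid Y))$.
- **(F2)** If $f$ is a $K$-Lipschitz function of a standard Gaussian vector, then $f\le(\mathbb Ef^2)^{1/2}+K\sqrt{2t}$ with probability at least $1-e^{-t}$.
- **(F3)** If $g\sim\mathcal N(0,\mathbf I_m)$ and $0<\varepsilon<1$, then $\Pr(|\|g\|^2-m|>\varepsilon m)\le2e^{-m\varepsilon^2/8}$.
- **(F4)** The number of integer points in a ball of radius $t\ge\sqrt m$ in $\mathbb R^m$ lies between the volumes of the balls of radii $t\mp\sqrt m/2$. In particular, it is at most $(Ct/\sqrt m)^m$.

## B Estimation orthogonal to a revealed vector

**Lemma B.1.** *Let $0<t<1$. Let $x\sim\mathcal N(0,(1-t)\mathbf I_N)$ and $z\sim\mathcal N(0,t\mathbf I_N)$ be independent, and put $w=x+z$. Let $Y$ be conditionally independent of $x$ given $w$, and let $\Pi$ be the projection onto $x^\perp$. Define $\rho,s,v$ by*

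$$\operatorname{mmse}(w\mid Y)=N(1-\rho)=\frac N{1+s},\qquad \operatorname{mmse}(\Pi z\mid Y,x)=(N-1)v .$$

*If $\rho<1$ and $N\rho\ge64$, then*

$$\frac1v-\frac1t\ \ge\ \Big(1-\frac8{\sqrt{N\rho}}\Big)s .$$

*Proof.* Let $\hat w=\mathbb E[w\mid Y]$, so that $\mathbb E\|\hat w\|^2=\mathbb E\langle w,\hat w\rangle=N\rho$. Put $T=\hat w-\rho x$. Since $\mathbb E[x\mid w,Y]=(1-t)w$,

$$\mathbb E\langle z,T\rangle=\mathbb E\langle z,\hat w\rangle=tN\rho,\qquad \mathbb E\|T\|^2=N\rho\big(1-(1-t)\rho\big)=N\rho^2\,\frac{1+ts}{s}.\tag{3}$$

**The case $ts\ge1$.** By (3), the best scalar multiple of $T$ estimates $z$ with mean squared error $Nt/(1+ts)$. Applying $\Pi$ does not increase the error, so $(N-1)v\le Nt/(1+ts)$. Hence

$$\frac1v-\frac1t\ge s-\frac{s+1/t}{N}\ge\Big(1-\frac2N\Big)s,$$

which suffices.

**The case $ts<1$.** Let $z_\parallel=z-\Pi z$. We first show that

$$\mathbb E\big\|\mathbb E[z_\parallel\mid w]\big\|^2\le4t^2.\tag{4}$$

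For $t\ge1/4$ this follows from $\mathbb E\|z_\parallel\|^2=t$. Suppose $t<1/4$. Given $w$, we have $x\sim\mathcal N((1-t)w,\,t(1-t)\mathbf I)$. Also, $\Pi x=0$ gives

$$\Pi z=-\frac{\Pi\,(x-(1-t)w)}{1-t}.$$

The matrix $\Pi=\mathbf I-xx^\top/\|x\|^2$ is bounded and has the locally integrable row-wise divergence $-(N-1)x/\|x\|^2$. Gaussian integration by parts therefore yields

$$\mathbb E[\Pi z\mid w]=t(N-1)\,\mathbb E\big[x/\|x\|^2\,\big|\,w\big].$$

Subtract this from $\mathbb E[z\mid w]=\frac{t}{1-t}\mathbb E[x\mid w]$. By Jensen's inequality and $\mathbb E\|x\|^{-2}=1/((1-t)(N-2))$, the left side of (4) is at most

$$t^2\,\mathbb E\Big\|\frac{x}{1-t}-\frac{(N-1)x}{\|x\|^2}\Big\|^2=\frac{t^2}{1-t}\Big(2+\frac1{N-2}\Big)\le4t^2 .$$

This proves (4).

Conditional independence, (4) and Cauchy–Schwarz now give

$$\mathbb E\langle\Pi z,\Pi T\rangle=\mathbb E\langle z-z_\parallel,\hat w\rangle\ge tN\rho-2t\sqrt{N\rho}.$$

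Put $u=4/\sqrt{N\rho}$, and estimate $\Pi z$ by the best scalar multiple of $\Pi T$. Using $\mathbb E\|\Pi z\|^2=(N-1)t$ and (3),

$$(N-1)(t-v)\ \ge\ \frac{(tN\rho)^2(1-u)}{\mathbb E\|T\|^2}=\frac{Nt^2s(1-u)}{1+ts}.$$

Thus $v\le t(1+uts)/(1+ts)$, and

$$\frac1v-\frac1t\ge\frac{s(1-u)}{1+uts}\ge(1-2u)s.\qquad\blacksquare$$

## C Lower bound: Proof of Theorem 3.1

**Reduction to one row.** Given $\mathbf U$ and the shared randomness, the pairs (row, message) are independent. A decoder that knows $\mathbf U$ therefore gains nothing about one row from the other messages.

Let $a$ be a row with a uniformly random index. Let $M$ consist of that index, the shared randomness and the row's message. Put $w=\mathbf U^\top a$. Then $w\sim\mathcal N(0,\boldsymbol\Lambda)$ is independent of $\mathbf U$, and $M$ depends on $(\mathbf U,w)$ only through $a=\mathbf Uw$. Moreover,

$$I(w;M\mid\mathbf U)\le b,\qquad \operatorname{mmse}(w\mid M,\mathbf U)\le D(s).$$

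Assume $b<\infty$. Indices with $\lambda_j=0$ are omitted below.

**Effective SNRs.** Write $w_l=B_l(\lambda_l)$, where the $B_l$ are independent standard Brownian motions, independent of $\mathbf U$ and of the code's randomness. For each $j$, define

$$z^{(j)}_l=B_l(\min\{\lambda_l,\lambda_j\}),\qquad x^{(j)}=w-z^{(j)} .$$

These two vectors are independent. The first $j$ coordinates of $z^{(j)}$ are i.i.d. $\mathcal N(0,\lambda_j)$, and $x^{(j)}$ is supported on the first $j-1$ coordinates. Define $v_j$, $s_j\ge0$ and $\rho_j$ by

$$v_j=\operatorname{mmse}(w_j\mid M,\mathbf U,x^{(j)})=\frac{\lambda_j}{1+\lambda_js_j}=\lambda_j(1-\rho_j).$$

These $s_j$ are unrelated to the schedule in Algorithm 1.

**Lemma C.1.** *We have $\sum_jv_j\le D(s)$ and $\frac12\sum_j\log(1+\lambda_js_j)\le b$. In particular, each $v_j$ is positive.*

*Proof.* The first bound holds because conditioning reduces the MMSE. For the second, $x^{(j)}$ is a linear function of $w_{<j}$ plus noise independent of $(w,\mathbf U,M)$. Independence, data processing and (F1) give

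$$I(w_j;M\mid\mathbf U,w_{<j})=I(w_j;M,\mathbf U,w_{<j})\ge I(w_j;M,\mathbf U,x^{(j)})\ge\tfrac12\log(\lambda_j/v_j).$$

Sum over $j$ and use the chain rule. $\blacksquare$

**Lemma C.2 (Strong directions cannot be favored).** *If $i<j$ and $(i-1)\rho_i\ge64$, then*

$$s_j\ge\Big(1-\frac{8}{\sqrt{(i-1)\rho_i}}\Big)s_i .$$

*Proof.* Identify $\mathbb R^j$ with the span of the first $j$ coordinates, and condition on $x^{(j)}=x$. Let $\mathbf O$ be an orthogonal map that acts only on $\mathbb R^j$ and fixes $x$. The substitution

$$(\mathbf U,z^{(j)})\mapsto(\mathbf U\mathbf O^\top,\mathbf Oz^{(j)})$$

preserves the law of this pair and leaves $a=\mathbf U(x+z^{(j)})$ unchanged. It therefore preserves the joint law with $M$. Observing $\mathbf U\mathbf O^\top$ is equivalent to observing $\mathbf U$, so we obtain:

> $(*)$ Given $x^{(j)}=x$, the quantity $\operatorname{mmse}(\langle\vartheta,z^{(j)}\rangle\mid M,\mathbf U)$ is the same for all unit vectors $\vartheta\in\mathbb R^j\cap x^\perp$.

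The $j$th coordinate vector is one such $\vartheta$, so the mean of this quantity over $x$ is $v_j$.

If $\lambda_i=\lambda_j$, then $x^{(i)}=x^{(j)}$, and $(*)$ gives $s_i=s_j$. Otherwise, rescale so that $\lambda_i=1$ and $\lambda_j=t<1$. Put

$$y=x^{(j)}-x^{(i)}=z^{(i)}-z^{(j)}.$$

The vectors $x^{(i)},y,z^{(j)}$ are independent. Let $N=i-1$. As a measurable function of $x^{(i)}$, choose a matrix $\mathbf F$ with $N$ orthonormal columns in $\mathbb R^i\cap(x^{(i)})^\perp$. We apply Lemma B.1 to

$$x'=\mathbf F^\top y,\qquad z'=\mathbf F^\top z^{(j)},\qquad w'=\mathbf F^\top z^{(i)},\qquad Y=(M,\mathbf U,x^{(i)}).$$

The pair $(x',z')$ has the required law. The first $i$ coordinates of $y-(1-t)z^{(i)}$ form an isotropic Gaussian vector independent of $(z^{(i)},Y)$, which gives the required conditional independence. By $(*)$ at level $i$, $\operatorname{mmse}(w'\mid Y)=Nv_i$. So the lemma's parameters are $\rho=\rho_i$ and $s=s_i$.

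It remains to check that the lemma's $v$ is at least $v_j$. The coordinates of $\Pi z'$ are the inner products of $z^{(j)}$ with $N-1$ orthonormal vectors in $\mathbb R^i$. These vectors are orthogonal to $x^{(i)}$ and to $y$, hence to $x^{(j)}$. Given $(x^{(i)},y)$, the law of $(z^{(j)},\mathbf U,M)$ depends only on their sum $x^{(j)}$. Thus $(*)$ at level $j$ gives

$$(N-1)v\ \ge\ \operatorname{mmse}(\Pi z'\mid M,\mathbf U,x^{(i)},y)=(N-1)v_j .$$

Therefore $s_j=1/v_j-1/t\ge1/v-1/t$, and Lemma B.1 completes the proof. $\blacksquare$

**Reducing to a single crossing.** Write $\kappa=k_{\rm eff}(s)$ and $\eta=6\kappa^{-1/4}$. We may assume $\eta<1/2$, since otherwise (1) is trivial. Put

$$K=64/\eta^2,\qquad s'=(1-\eta)s,\qquad s''=(1-\eta)^2s,\qquad d_i(u)=\frac{\lambda_i}{1+u\lambda_i}.$$

Note that $\sum_id_i(s)^2=\kappa/s^2$.

Let $i_*$ be the first index with $(i-1)\rho_i\ge K$ and $s_i\ge s'$, or $\infty$ if there is none. By Lemma C.2, $s_j\ge s''$ for all $j\ge i_*$. Define $\tilde s_i=\min\{s_i,s''\}$ for $i<i_*$, and $\tilde s_i=s_i$ otherwise. We claim that

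$$\sum_id_i(\tilde s_i)\le D(s'').\tag{5}$$

For $i<i_*$,

$$d_i(\tilde s_i)\le v_i+\big(d_i(s'')-d_i(s')\big)+\big(d_i(s')-v_i\big)_+ .$$

The last term is at most $\rho_id_i(s')$, because $v_i=\lambda_i(1-\rho_i)\ge d_i(s')(1-\rho_i)$. It is nonzero only if $s_i>s'$. In that case, the choice of $i_*$ forces $\rho_i\le\min\{1,K/(i-1)\}$. The squares of these bounds sum to at most $1+2K\le3K$. Since $d_i(s')\le2d_i(s)$, Cauchy–Schwarz gives

$$\sum_{i<i_*}\big(d_i(s')-v_i\big)_+\le\frac{2\sqrt{3K\kappa}}{s}=\frac{16\sqrt{3\kappa}}{\eta s}\le\frac{\eta\kappa}{s}.$$

On the other hand,

$$D(s')-D(s)=\eta s\sum_id_i(s)d_i(s')\ge\frac{\eta\kappa}{s}.$$

Together with $\sum_iv_i\le D(s)$, these inequalities prove (5).

**Completing the proof.** Let

$$\Delta_i=\frac12\log\frac{1+\lambda_i\tilde s_i}{1+\lambda_is''}.$$

Then $d_i(\tilde s_i)=d_i(s'')e^{-2\Delta_i}\ge d_i(s'')(1-2\Delta_i)$, so (5) implies $\sum_id_i(s'')\Delta_i\ge0$.

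The weights $d_i(s'')$ are positive and nonincreasing in $i$. Also, $\Delta_i\le0$ before $i_*$, and $\Delta_i\ge0$ from $i_*$ on. Let $\omega$ be the weight at $i_*$, or the last weight if $i_*=\infty$. Then $(d_i(s'')-\omega)\Delta_i\le0$ for every $i$, and hence $\sum_i\Delta_i\ge0$. By Lemma C.1 and the concavity of $R$,

$$b\ge\tfrac12\sum_i\log(1+\lambda_i\tilde s_i)\ge R(s'')\ge(1-\eta)^2R(s)\ge(1-12\kappa^{-1/4})R(s).\qquad\blacksquare$$

## D Error of the hashed dithered quantizer

**Lemma D.1.** *Let $h=2\ell/W$, and fix $a,\hat a$ with $\|a-\hat a\|^2\le W$. The message has length at most $(1+5\varepsilon)\ell$. On an enlarged probability space,*

$$\tilde a=a+\zeta/\sqrt h+f,$$

*where $\zeta\sim\mathcal N(0,\mathbf I_d)$, and $\|f\|\le C\varepsilon\sqrt W$ with probability at least $1-Ce^{-L}$.*

*Proof.* The length bound follows from the choice of $p'$. Both primes exceed $4\tau$ for small $\varepsilon$, since $\operatorname{vol}\mathcal B\ge(2/\varepsilon^3)^m$.

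**The quantization noise.** Let $\mathcal Z$ be the set of codewords translated by $-u$. It is determined by $\alpha$, the fractional part of $u$, and $\beta-\langle\alpha,\lfloor u\rfloor\rangle \bmod p$. These are independent and uniform given $\mathbf S$. Hence $\mathcal Z$ is independent of $\mathbf S$, and every measurable set $E$ satisfies

$$\mathbb E|\mathcal Z\cap E|=\frac{\operatorname{vol}E}{p}\le2e^{2L}\,\frac{\operatorname{vol}E}{\operatorname{vol}\mathcal B}.\tag{6}$$

By (F4), at least $(1-\varepsilon^3/2)^m\operatorname{vol}\mathcal B\ge e^Lp$ integer points lie within $\tau$ of $u$. Each is a codeword with probability $1/p$, and these events are pairwise independent. By Chebyshev's inequality, the encoder finds a codeword $z$ with probability at least $1-e^{-L}$.

Put $\xi=z-u$, or $\xi=0$ if no codeword is found. This vector is independent of $\mathbf S$. Applying (6) to $(1-\varepsilon)\mathcal B$ shows that $(1-\varepsilon)\tau\le\|\xi\|\le\tau$ with probability at least $1-2e^{-L}$.

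**Decoding.** Write $a-\hat a=\gamma e$, where $e$ is a unit vector and $0\le\gamma\le\sqrt W$. Put $g=\mathbf Se$ and $y=\xi+c\gamma g$. When a codeword is found, $y=z-\hat u$. With probability at least $1-Ce^{-L}$,

$$|\|g\|^2-m|\le\varepsilon m,\qquad |\langle g,\xi\rangle|\le\tau\sqrt{2L}.$$

Since $c\gamma\le\tau\sqrt{2\ell}/m$, on these events

$$\big((1-\varepsilon)^2-4\varepsilon^2\big)\tau^2\le\|y\|^2\le(1+2\varepsilon+6\varepsilon^2)\tau^2 .$$

So $z$ lies in the decoder's ball. By (6), applied given $\mathbf S$, that ball contains at most $2e^{2L+(1+3\varepsilon)\ell}$ codewords in expectation. Each one other than $z$ has the label of $z$ with probability $1/p'$. A collision therefore has probability at most $2e^{2L-\varepsilon\ell}\le e^{-L}$.

**The output.** Let $\bar y=y/\|y\|$, or a fixed unit vector if $y=0$. Let $\chi$ be an independent standard normal variable, and set

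$$\zeta=(\mathbf I-ee^\top)\mathbf S^\top\bar y+\chi e .$$

The matrix $\mathbf S(\mathbf I-ee^\top)$ is independent of $(g,\xi)$, so $\zeta\sim\mathcal N(0,\mathbf I_d)$. When decoding succeeds,

$$f=\Big(\frac{\langle g,\bar y\rangle-\chi}{\sqrt h}-\gamma\Big)e .$$

The estimates above give $\langle g,\bar y\rangle=\sqrt h\,\gamma(1+O(\varepsilon))+O(\sqrt L)$. Also, $|\chi|\le\sqrt{2L}$ with probability at least $1-2e^{-L}$. Since $L/h=\varepsilon^2W/2$, we conclude that $\|f\|\le C\varepsilon\sqrt W$. $\blacksquare$

## E Algorithm 1: Approximation error analysis

Call a row $a$ *served at level $g$* if

$$\mathcal L_{\sigma_g}(a,\mathbf H^{(g)})^{1/2}\le(1+\varepsilon)V(\sigma_g)^{1/2}+6(1+\bar s)^{-1/2}.$$

Every row is served at level $0$.

**Lemma E.1.** *A uniformly random row, independent of the pilots, fails to be served at level $g\ge1$ with probability at most $(1+\sigma_g)/(\varepsilon^2n_0)$.*

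*Proof.* Write $\sigma=\sigma_g$. Rounding keeps a row in the unit ball, and it changes $\mathcal L_\sigma^{1/2}$ by at most $2(1+\bar s)^{-1/2}$ when $\|\mathbf H\|_2\le1$. Put

$$V'=\big(V(\sigma)^{1/2}+2(1+\bar s)^{-1/2}\big)^2.$$

Let $q_1,\dots,q_{n_0}$ be the rounded pilots, and let $q_{n_0+1}$ be one more independent rounded row. Let $\Phi_\nu$ and $\mathbf H_\nu$ be the optimal value and the minimizer in step 3 for the first $\nu$ of them. Then $0\le\Phi_1\le\dots\le\Phi_{n_0+1}\le V'$.

The objective is $\|\mathbf H\|_{\rm F}^2/\sigma$ plus a convex function. Strong convexity gives

$$\|\mathbf H_{\nu+1}-\mathbf H_\nu\|_{\rm F}^2\le\sigma(\Phi_{\nu+1}-\Phi_\nu).$$

The function $\mathcal L_\sigma(q_{\nu+1},\cdot)^{1/2}$ is $\sqrt{1+1/\sigma}$-Lipschitz in the Frobenius norm. Hence

$$\mathcal L_\sigma(q_{\nu+1},\mathbf H_\nu)^{1/2}\le\sqrt{V'}+\sqrt{(1+\sigma)(\Phi_{\nu+1}-\Phi_\nu)} .$$

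Averaging over $\nu$ telescopes, so $\mathbb E(\Phi_{\nu+1}-\Phi_\nu)\le V'/n_0$. By Markov's inequality, the last square root exceeds $\varepsilon\sqrt{V'}$ with probability at most $(1+\sigma)/(\varepsilon^2n_0)$. Finally, $q_{\nu+1}$ is the rounding of a uniform row independent of $\mathbf H_\nu$. Undoing the rounding proves the lemma. $\blacksquare$

### E.1 Proof of Theorem 3.3

The function $W$ is nonincreasing, $(1+s)W(s)$ is nondecreasing, and $h_j\le\varepsilon(1+s_j)$. In particular, $s_J\le2\bar s$.

**Rate.** On $[s_j,s_{j+1}]$ we have $W\ge W(s_j)/(1+\varepsilon)$. Since $h_jW(s_j)=2\ell$,

$$(J-1)\ell\le\frac{1+\varepsilon}2\int_0^{\bar s}W\le\frac{1+C\varepsilon}{2}\int_0^{\bar s}V+\frac{CL^2}{\varepsilon^3}.$$

This also gives $J\le C\bar s/\varepsilon$. Each message has length at most $(1+5\varepsilon)\ell$, and each pilot needs at most $CdL$ nats by (F4). The rate bound follows.

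**Good events.** Fix a row $a$, the pilots and $\nu$. Apply Lemma D.1 to each message, conditionally on the past, to obtain $\zeta_j$ and $f_j$. If the hypothesis of that lemma fails, let $\zeta_j$ be a fresh Gaussian vector. The $\zeta_j$ are then independent, so

$$\bar\zeta_j=s_j^{-1}\sum_{i<j}\sqrt{h_i}\,\zeta_i\sim\mathcal N(0,\mathbf I/s_j).$$

Write $\mathbf G_j$ for the denoiser used at step $j$. By Lemma D.1 and (F2), outside an event of probability $CJe^{-L}\le C\varepsilon/\bar s$, the following hold for every $j$:

- $\|f_j\|\le C\varepsilon\sqrt{W(s_j)}$ whenever $\|a-\hat a_j\|^2\le W(s_j)$;
- $\|a-\mathbf G_j(a+\bar\zeta_j)\|\le\mathcal L_{s_j}(a,\mathbf G_j)^{1/2}+\|\mathbf G_j\|_2\sqrt{2L/s_j}$, for $j\geq1$.

Assume these bounds from now on.

**Induction.** We claim that, as long as $a$ is served at all levels used so far,

$$\|a-\hat a_j\|^2\le W(s_j).\tag{7}$$

This holds for $j=0$. Suppose it holds before step $j$. The accumulated bias satisfies

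$$\frac1{s_j}\sum_{i<j}h_i\|f_i\|\le\frac{C\varepsilon\sqrt{(1+s_j)W(s_j)}}{s_j}\int_0^{s_j}\frac{du}{\sqrt{1+u}}\le C\varepsilon\sqrt{W(s_j)} .$$

Let $g$ be the level used at step $j$. Then $\mathcal L_{s_j}\le\mathcal L_{\sigma_g}$ and $V(\sigma_g)\le(1+\varepsilon)V(s_j)$. Also,

$$\|\mathbf G_j\|_2^2/s_j\le\min\{1/s_j,\ \mathcal L_{s_j}(a,\mathbf G_j)\}\le C/(1+s_j).$$

Since $\|\mathbf G_j\|_2\le1$, we obtain

$$\|a-\hat a_j\|\le(1+2\varepsilon)\sqrt{V(s_j)}+C\sqrt{\frac L{1+s_j}}+C\varepsilon\sqrt{W(s_j)} .$$

By the definition of $W$, we have $L/(1+s_j)\le\varepsilon^3W(s_j)$. The right side is therefore at most

$$\Big(\frac{1+2\varepsilon}{\sqrt{1+C_1\varepsilon}}+C\varepsilon\Big)\sqrt{W(s_j)},$$

with $C$ independent of $C_1$. Choosing $C_1$ large and then $\varepsilon$ small proves (7).

**Distortion.** If (7) holds up to an index $j_*$, then $j_*$ passes the test in step 5. The selected index is thus at least $j_*$, and the output has squared error at most $9W(s_{j_*})$. If $j_*=J$, the squared error is at most $W(\bar s)$.

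Suppose instead that the induction stops at $j_*<J$, and let $g$ be the first level at which $a$ is not served. Then $s_{j_*+1}\ge\sigma_g$, so

$$W(s_{j_*})\le(1+\varepsilon)\frac{1+\bar s}{1+\sigma_g}W(\bar s).$$

There are at most $CL/\varepsilon$ levels. By Lemma E.1, these rows contribute at most

$$\frac{CL}{\varepsilon}\cdot\frac{\bar s\,W(\bar s)}{\varepsilon^2n_0}\le C\varepsilon W(\bar s)$$

to the distortion. The exceptional event contributes at most $C\varepsilon/\bar s$, because rows and outputs lie in the unit ball. Adding the three contributions gives the stated bound.

**Running time.** By (F4), each use of the quantizer enumerates at most

$$(C/\varepsilon^3)^m=(\bar s/\varepsilon)^{O(\varepsilon^{-3}\log(1/\varepsilon))}$$

integer points. Step 3 consists of semidefinite programs of polynomial size. Inverse-polynomial accuracy suffices for them, since the induction tolerates an additional error of order $(1+\bar s)^{-1/2}$ in $\mathcal L^{1/2}$. The remaining steps are linear algebra. $\blacksquare$

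## F Proofs of the corollaries

### F.1 Proof of Corollary 3.4

Write $T=\operatorname{tr}\boldsymbol\Lambda$ and $\mathbf H_u=\mathbf I-(\mathbf I+u\mathbf U\boldsymbol\Lambda\mathbf U^\top)^{-1}$. Then $\mathbb E\mathcal L_u(a,\mathbf H_u)=D(u)$. As a function of the underlying standard Gaussian vector, $\mathcal L_u(a,\mathbf H_u)^{1/2}$ has Lipschitz constant at most $\sqrt{T/(1+uT)}$.

Let $\Gamma=C'\log((2+sT)/\varepsilon)$, with $C'$ large. Apply (F2) with $t=\Gamma$ at the $O(L_0/\varepsilon)$ points $u\le2s$ for which $1+uT$ is a power of $1+\varepsilon$. Call a row *typical* if all these bounds hold. Between grid points, use the denoiser of the lower point. Typical rows, and the zero row, then satisfy the risk bounds with

$$V(u)=(1+C\varepsilon)D(u)+\frac{C\Gamma}{\varepsilon}\cdot\frac{T}{1+uT}.$$

Rescale the data so that $V(0)=1$, keeping each product $s\lambda_i$ fixed. Then $T\le1$, so $V$ has both required monotonicity properties. Take $\bar s$ to be the rescaled $s$, which is $O(sT\,\Gamma/\varepsilon)$. An encoder given a row of norm greater than one treats it as zero.

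Apply Theorem 3.3 to the matrix in which atypical rows are replaced by zero. This replacement does not change the output for a row if that row and all pilots are typical. The contrary event has probability at most $C(n_0+1)(L_0/\varepsilon)e^{-\Gamma}$. By Cauchy–Schwarz, it adds at most $1/\bar s$ to the distortion when $C'$ is large.

Apart from the pilots, the rate is therefore $(1+C\varepsilon)R(s)+O_\varepsilon(L_0^2)$. The distortion is $(1+C\varepsilon)D(s)+O_\varepsilon(L_0/s)$, and the pilots cost $O_\varepsilon(d\,sTL_0^3/n)$ per row. Since $2R(s)\ge sD(s)\ge k_{\rm eff}(s)$, the hypotheses absorb all three additive terms. $\blacksquare$

### F.2 Proof of Corollary 3.5

**Upper bound.** Let $\mathbf P$ project onto the subspace. For $0\le\mu\le1$, every admissible row satisfies

$$\mathcal L_s(a,\mu\mathbf P)\le r^2+(1-\mu)^2(1-r^2)+\mu^2k/s .$$

Minimizing over $\mu$ gives the profile

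$$V(s)=r^2+\frac{k(1-r^2)}{k+s(1-r^2)} .$$

For $\Delta'<\Delta$, take $\bar s=k\big(1/\Delta'-1/(1-r^2)\big)$. Then $V(\bar s)=r^2+\Delta'$, and $\frac12\int_0^{\bar s}V$ is the expression in (2) with $\Delta'$ in place of $\Delta$.

For fixed $\varepsilon$, the additive terms in Theorem 3.3 are $o(k)$ in rate and $o(1)$ in distortion. Let $\varepsilon\to0$, and then $\Delta'\uparrow\Delta$. In the least squares problem the decoder knows $\mathbf P$. It uses the denoisers $\mu\mathbf P$ without pilots, so its output lies in the range of $\boldsymbol\Phi$.

**Lower bound.** Fix a small $\eta>0$, and put $\sigma^2=(1-\eta)(1-r^2)$ and $r_\eta^2=(1-\eta)r^2$. Take the Gaussian model with $k$ eigenvalues equal to $\sigma^2/k$ and $d-k$ equal to $r_\eta^2/(d-k)$. A row is admissible for the top eigenspace with probability $1-o(1)$.

Given a code for the matrix class, encode one Gaussian row in a uniformly random position. The encoder sends an arbitrary message of the prescribed length wherever it is undefined. A decoder that knows $\mathbf U$ draws the other rows from the same law conditioned on admissibility. It runs the code and projects the result onto the unit ball. This is a one-row code with the same rate and with distortion at most $r^2+\Delta+o(1)$. A least squares protocol gives such a code directly.

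For $s=kx$ with $x>0$ fixed, we have $k_{\rm eff}(s)\to\infty$ and

$$D(s)\to r_\eta^2+\frac{\sigma^2}{1+x\sigma^2},\qquad \frac{R(s)}k\to\frac12\big[\log(1+x\sigma^2)+xr_\eta^2\big].$$

If $x<1/\Delta-1/(1-r^2)$ and $\eta$ is small enough, the first limit exceeds $r^2+\Delta$, so Theorem 3.1 applies. Let $\eta\to0$, and then let $x$ increase to this bound. This gives (2). $\blacksquare$

## G Limitations and further discussions

**Regime of sharpness.** The lower bound holds in all dimensions, but it is informative only for large effective rank. The upper bound matches it when $n$ is large enough for the pilots to be negligible. We do not determine the leading constant when $n$ and $d$ are comparable.

**What the encoders know.** The encoders need the scalar profile $V$, for example through $k$ and $r$. Corollary 3.5 bounds the residual of every row, whereas the guarantee of [1] uses the average residual.

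**Computation.** The exponent in the running time grows as $\varepsilon$ decreases, and we have not tested the algorithm numerically. Unlike LPLR factors, the stored labels must be decoded before the matrix can be applied to a vector. In the matrix problem, the decoded matrix need not have rank $k$.
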